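\documentclass{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\ls}{\mathcal{L}_{\Sigma}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Strictness and decidability for coinductive trees in logic programming: how much laxness is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In Komendantskaya and Power's lax semantics, the coinductive trees of a logic program commute strictly with injections of variables and laxly with other substitutions. We ask what happens when the trees must commute strictly with a prescribed set $W$ of substitutions, over any finite signature with a constant. Call a substitution \emph{full} if it does not factor through fewer variables. We prove that finiteness of all the trees of a program is decidable for $W$-strict programs if and only if strictness at $W$ forces strictness at every full substitution. So among the classes defined by strictness there is a largest decidable one. It allows arbitrary clause bodies, including existential variables. We describe its heads syntactically, and show that recognising them is coNP-complete if the signature has a binary symbol. For finiteness of a single tree, and for existence of a possibly infinite proof in it, the only further decidable classes defined by strictness have linear heads built from one unary symbol.

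\keywordname{ Logic programming, coinductive tree, term-matching resolution, Lawvere theories, lax transformations, productivity, decidability.}
\end{abstract}

\section{Introduction}

Here are two programs of one clause each.

\begin{example}\label{ex:down}
Down is the program $\ \mathtt{q(s(x))} \gets \mathtt{q(x)}$.
\end{example}

\begin{example}\label{ex:twin}
Twin is the program $\ \mathtt{q(s(x),cons(x,x))} \gets \mathtt{q(x,cons(x,x))}$.
\end{example}

Each head strips a symbol $\mathtt{s}$ from a term and hands the remainder to the body. Yet under term-matching resolution the two heads have very different power. Heads like that of Down suffice to make termination undecidable. With heads like that of Twin, termination is decidable, however many clauses one writes and whatever their bodies are. This paper locates the boundary between the two, which turns out to be a naturality condition.

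Term-matching resolution unfolds an atom $A$ into its \emph{coinductive tree} $T(A)$. Komendantskaya and Power~\cite{KP16,KP18} model that unfolding by a coalgebra indexed by the Lawvere theory $\ls$ of the signature. The coalgebra is only lax natural, because an instance $A\theta$ may match more clauses than $A$ does. Bonchi and Zanasi~\cite{BZ} regain naturality by saturation, at the price of changing the trees. Komendantskaya and Power keep the trees. To accommodate existential variables, they work in a category $Lax_{Inj}(\ls^{op},Poset)$ whose maps are lax in general but strict at injections of variables.

Their definition has a parameter that, as far as we know, has not been varied. One may replace the injections by any set $W$ of substitutions, and call a program \emph{$W$-strict} if $T(A\theta)=T(A)\theta$ for all $\theta\in W$. The larger $W$ is, the fewer programs remain. How much laxness must be left for those programs to compute?

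Our main test is \emph{universal observability}, the property that all coinductive trees of a program are finite. It is the termination half of the notion of productivity due to Komendantskaya, Johann and Schmidt~\cite{KJS}, and it is undecidable in general. Their guardedness checks, and the rewriting methods of Fu and Komendantskaya~\cite{FK}, give sufficient conditions for it.

The answer depends on one class of maps of $\ls$, the \emph{full} substitutions, which are those that do not factor through fewer variables. Fix a finite signature with a constant. Theorem~\ref{thm:main} says that every $W$ falls into one of two cases.
\begin{enumerate}
\item Every $W$-strict program is strict at all full substitutions. Then universal observability is decidable for $W$-strict programs, and the finite trees of each such program have bounded height.
\item Some $W$-strict program fails to be strict at some full substitution. Then universal observability is undecidable for $W$-strict programs, even without existential variables.
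\end{enumerate}
Moreover, a productive $W$-strict program without existential variables exists precisely in the second case.

The closest decidability results concern programs whose tests are equations between program variables and terms built from them. M\"uller-Olm, R\"uthing and Seidl~\cite{MRS} check positive combinations of equations between terms by a backward iteration that terminates by a chain condition. Li et al.~\cite{Li} compute the non-terminating inputs of polynomial programs with equality guards from a descending chain of algebraic sets. We borrow that scheme of proof. In logic programming, such tests correspond to heads in which every variable is itself an argument, so they do not cover Twin. Decidable cases of termination in rewriting, such as those of~\cite{BGHT,WS}, restrict right-hand sides, whereas we leave bodies unrestricted. What we add is a chain condition that extends to heads which take terms apart, together with a proof that no further head can be allowed.

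Fullness is a familiar idea elsewhere. The name is that of Cohn's full matrices~\cite{Cohn}. The analogue for free groups is Dicks and Ventura's notion of a compressed subgroup~\cite{DV}, see also~\cite{JZ}. For terms, it can be expressed by the term-cuts that Riis and Gadouleau use in network coding~\cite{RG}. We need no theorem from those sources.

Section~\ref{sec:backr} fixes definitions. Section~\ref{sec:full} characterises the programs that are strict at all full substitutions, which we call \emph{rigid}, and determines the complexity of recognising them. Section~\ref{sec:dec} gives decision procedures for rigid programs. Section~\ref{sec:count} builds counters from an arbitrary non-rigid head and deduces the main theorem. Section~\ref{sec:single} classifies the corresponding problems about a single tree.

\section{Background: coinductive trees and strictness}\label{sec:backr}

Throughout, $\Sigma$ is a finite signature containing a constant $c$. Predicate symbols of all arities are available without limit. A program is a finite set of Horn clauses. When a program is fixed, atoms are formed from its predicate symbols. A variable of a clause is \emph{existential} if it does not occur in the head. We use standard facts about unification and SLD-resolution from~\cite{Llo}.

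Let $Ter(n)$ and $At(n)$ be the sets of terms and of atoms with variables among $x_1,\ldots,x_n$. A substitution $\theta:m\to n$ is a map of $\ls^{op}$, that is, an $m$-tuple of elements of $Ter(n)$, called its \emph{components}. We rename variables freely. Substitutions act on the right, so $\sigma\theta$ means $\sigma$ followed by $\theta$. The substitution $\theta+k:m+k\to n+k$ extends $\theta$ by the identity on $k$ new variables. We call $\theta$ an \emph{injection} if its components are distinct variables, and \emph{monic} if the function $t\mapsto t\theta$ on $Ter(m)$ is injective.

We write $A\leq B$ if $B$ is an instance of $A$, and $A<B$ if in addition $B\not\leq A$. The set of variables of $A$ is $\var(A)$, and the subterms of $A$ are the subterms of its arguments. For a set $C$ of terms, $\gen{C}$ is the set of terms \emph{generated} by $C$ using the symbols of $\Sigma$. It always contains the ground terms.

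\begin{definition}[Coinductive tree~\cite{KP16}]
The tree $T(A)$ for a program $P$ has as its root an and-node labelled by $A$. An and-node $B$ has one or-node below it for each clause $H\gets B_1,\ldots,B_j$ of $P$ with $H\leq B$. If $B=H\sigma$, the and-nodes below that or-node are $B_1\sigma,\ldots,B_j\sigma$, where $\sigma$ sends the existential variables of the clause to distinct fresh variables.
\end{definition}

We call the $B_i\sigma$ the \emph{children} of $B$ by that clause, and we measure height by the number of steps from an atom to a child. Trees are identified up to the choice of fresh variables.

A \emph{proof} in $T(A)$ is a possibly infinite subtree that contains the root, one or-node below each of its and-nodes, and all and-nodes below each of its or-nodes. Following~\cite{KJS}, a program is \emph{universally observable} if all its trees are finite. It is \emph{observationally productive} if it also has an infinite derivation, by which we shall mean an infinite SLD-derivation.

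For $A\in At(m)$ and $\theta:m\to n$, let $T(A)\theta$ result from applying $\theta$ to every label of $T(A)$, keeping fresh variables fresh. It is a subtree of $T(A\theta)$. That inclusion is the laxness of the semantics.

\begin{definition}
A program is \emph{strict at} $\theta:m\to n$ if $T(A)\theta=T(A\theta)$ for all $A\in At(m)$. It is \emph{$W$-strict} if it is strict at every member of the set $W$. The substitution $\theta$ \emph{reflects} an atom $H$ if $H\leq A\theta$ implies $H\leq A$ for all $A\in At(m)$.
\end{definition}

We assume nothing about $W$. A problem is \emph{decidable for $W$-strict programs} if some algorithm answers it correctly whenever the input program is $W$-strict.

\begin{lemma}\label{lem:reflect}
If $P$ is strict at $\theta$, then $\theta$ reflects every head of $P$. If $\theta+k$ reflects every head of $P$ for all $k$, then $P$ is strict at $\theta$. If $P$ has no existential variables, $k=0$ suffices.
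\end{lemma}

\begin{proof}
If $H\leq A\theta$ and $H\not\leq A$ for a head $H$, the root of $T(A\theta)$ has more or-nodes than that of $T(A)$. For the converse, each and-node $B$ of $T(A)$ lies in some $At(m+k)$, with $k=0$ if there are no existential variables. By hypothesis, $B$ and $B(\theta+k)$ match the same clauses, and their children by each clause correspond under $\theta$. The claim follows by induction on depth. \qed
\end{proof}

\begin{example}
The injections are exactly the substitutions at which every program is strict. They reflect every atom, being renamings. A substitution with a non-variable component $t$ does not reflect $q(t)$, and one with two equal components does not reflect $q(x,x)$.
\end{example}

\begin{remark}
The coalgebra $p:At\to P_{ff}At$ of~\cite{KP16} records a set of bodies, so it can merge the or-nodes of different clauses. To keep them apart, add to each body a nullary atom naming its clause. The naturality square of $p$ at $\theta$ then commutes exactly when $\theta$ reflects every head. So if $W$ contains the injections and is closed under $\theta\mapsto\theta+1$, a program is $W$-strict exactly when this coalgebra lies in the subcategory of $Lax_{Inj}(\ls^{op},Poset)$ given by the maps strict at $W$. Our proofs work directly with the trees.
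\end{remark}

We shall use two elementary facts about terms repeatedly.

\begin{lemma}\label{lem:terms}
\begin{enumerate}
\item[(a)] If $s\neq t$ and $s\beta=t\beta$, then among the subterms of $s$ and $t$ there are a variable $x$ and a term $u$ not containing $x$ such that $x\beta=u\beta$.
\item[(b)] Let $\theta:m\to n$ be monic, and let $A\theta=H\beta$ with $A\in At(m)$. If $x\beta\in Ter(m)\theta$ for all $x\in\var(H)$, then $H\leq A$. In particular, $\theta$ reflects every atom each of whose variables is one of its arguments.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an outermost position at which $s$ and $t$ carry different symbols. One of the two subterms there is a variable $x$. The other, $u$, satisfies $x\beta=u\beta$, so it cannot contain $x$, by comparison of sizes.

(b) Choose $\gamma$ with $x\gamma\theta=x\beta$ for all $x\in\var(H)$. Then $H\gamma\theta=A\theta$, so $H\gamma=A$. If $x$ is an argument of $H$, then $x\beta$ is an argument of $A\theta$, so it lies in $Ter(m)\theta$. \qed
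\end{proof}

\section{Characterising strictness at full substitutions}\label{sec:full}

\begin{definition}
A substitution $\theta:m\to n$ is \emph{full} if it has no factorisation $m\to r\to n$ with $r<m$. Equivalently, no set of fewer than $m$ terms generates all its components.
\end{definition}

Injections are full, as are $(\mathtt{s(x)})$ and $(\mathtt{cons(x,y)},\mathtt{cons(y,x)})$. The substitution $(\mathtt{s(x)},\mathtt{cons(x,x)}):2\to 1$ is not full. It is monic by Lemma~\ref{lem:terms}(a), as neither component generates the other.

\begin{lemma}\label{lem:full}
Let $\theta:m\to n$ be full, let $\Theta$ be its set of $m$ components, and put $U=Ter(m)\theta=\gen{\Theta}$.
\begin{enumerate}
\item[(a)] $\theta$ is monic.
\item[(b)] $\theta+k$ is full for all $k$.
\item[(c)] There are distinct variables $z_1,\ldots,z_m$ with $z_i$ occurring in the $i$-th component.
\item[(d)] Let $\Theta_0\subseteq\Theta$, and let $Z$ be a finite set of terms. If each $u\in\Theta_0$ is generated by proper subterms of $u$ that lie in $U\cup Z$, then $|\Theta_0|\leq|Z|$.
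\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, by Lemma~\ref{lem:terms}(a), one component is generated by the others.

(b) A set generating the components of $\theta+k$ contains the $k$ new variables. Those of its members that involve none of these variables generate $\Theta$, so there are at least $m$ of them.

(c) If some $j$ components involved fewer than $j$ variables, those variables and the other $m-j$ components would generate $\Theta$. So Hall's marriage theorem applies.

(d) Put $V=\gen{(\Theta\setminus\Theta_0)\cup Z}$. We show by induction on size that every $u\in U$ lies in $V$. This is clear if $u\in\Theta\setminus\Theta_0$. If $u\notin\Theta$, then $u=f(u_1,\ldots,u_j)$ with all $u_i\in U$. If $u\in\Theta_0$, then $u$ is generated by elements of $Z$ and smaller elements of $U$. In both cases the induction hypothesis gives $u\in V$. Fullness now yields $m\leq m-|\Theta_0|+|Z|$. \qed
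\end{proof}

We turn to the atoms that full substitutions reflect.

\begin{definition}\label{def:rigid}
An atom $G$ is \emph{lean} if every atom $A<G$ has more variables than $G$.

A \emph{collapsing step} takes an atom $G$ to $G[x:=u]$, where $x\in\var(G)$ and $u$ is a subterm of $G$ not containing $x$. A \emph{collapse} of $H$ is the result of zero or more such steps.

An atom is \emph{rigid} if all its collapses are lean. A program is \emph{rigid} if all its heads are.
\end{definition}

Each collapsing step removes a variable, so an atom has finitely many collapses. As in~\cite{RG}, a \emph{cut} of $G$ is a set of subterms of $G$ that generates the arguments of $G$. The set $\var(G)$ is always a cut.

\begin{lemma}\label{lem:lean}
\begin{enumerate}
\item[(a)] $G$ is lean if and only if $\var(G)$ is its only cut with at most $|\var(G)|$ elements.
\item[(b)] If $G$ is not lean, then $G=A\theta$ for some $A<G$ and some full $\theta$.
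\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=|\var(G)|$.

(a) Let $G=A\theta$, where $A<G$ has at most $r$ variables. Then $\var(A)\theta$ is a cut with at most $r$ elements. It is not $\var(G)$, as $\theta$ is not a renaming. Conversely, let $C\neq\var(G)$ be a cut with at most $r$ elements. Write $G=A\theta$, where $\theta$ maps $\var(A)$ injectively into $C$. If $A$ were a renaming of $G$, we would have $\var(G)\subseteq C$, hence $\var(G)=C$. So $A<G$, and $G$ is not lean.

(b) Choose $A<G$ with the least possible number $m\leq r$ of variables, and write $G=A\theta$ with $\theta:m\to r$. Suppose $\theta=\theta'\theta''$ factors through $m'<m$. Then $A\theta'\leq G$ has at most $m'<r$ variables, so $A\theta'<G$, contrary to the choice of $A$. \qed
\end{proof}

\begin{theorem}\label{thm:rigid}
An atom is reflected by every full substitution if and only if it is rigid. Hence a program is strict at every full substitution if and only if it is rigid.
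\end{theorem}

\begin{proof}
The second statement follows from the first by Lemmas~\ref{lem:reflect} and~\ref{lem:full}(b).

Suppose every full substitution reflects $H$. Then $H$ is lean by Lemma~\ref{lem:lean}(b), so it suffices to show that the property survives a collapsing step. Let $A\theta=H[x:=u]\beta$ with $\theta$ full. As $\theta$ reflects $H$, we have $A=H\gamma$ for some $\gamma$. The substitutions $\gamma\theta$ and $[x:=u]\beta$ agree on $\var(H)$, so
\[
x\gamma\theta=u\beta=u\gamma\theta.
\]
As $\theta$ is monic, $x\gamma=u\gamma$. Therefore $A=H[x:=u]\gamma$, as required.

Conversely, let $H$ be rigid, and let $A\theta=H\beta$ with $\theta$ full. If $\beta$ identifies two distinct subterms of $H$, Lemma~\ref{lem:terms}(a) gives a collapsing step that leaves the image under $\beta$ unchanged. Repeating this, we reach a collapse $G$ such that $G\beta=A\theta$ and $\beta$ is injective on the subterms of $G$. With $\Theta$ and $U$ as in Lemma~\ref{lem:full}, put
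\begin{align*}
X&=\var(G),\qquad Y=\{x\in X\mid x\beta\notin U\},\\
K&=\{s\mid s\mbox{ is a non-variable subterm of $G$ and }s\beta\in\Theta\}.
\end{align*}

Every subterm $s$ of $G$ with $s\beta\in U$ is generated by $K\cup(X\setminus Y)$, by induction on $s$. Indeed, if $s$ is a variable, it lies in $X\setminus Y$. If it is not, then either $s\in K$, or $s\beta\in U\setminus\Theta$ and $\beta$ sends the immediate subterms of $s$ into $U$. This applies to the arguments of $G$, so $K\cup(X\setminus Y)$ is a cut.

For $s\in K$, the term $s\beta$ is generated by its proper subterms $x\beta$ with $x\in\var(s)$, and these lie in $U\cup Y\beta$. So Lemma~\ref{lem:full}(d) gives
\[
|K|=|K\beta|\leq|Y\beta|=|Y|.
\]
Thus the cut has at most $|X|$ elements. Since $G$ is lean, the cut is $X$, and so $Y$ is empty. Lemma~\ref{lem:terms}(b) now gives $H\leq G\leq A$. \qed
\end{proof}

\begin{example}\label{ex:gc}
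An atom each of whose variables is one of its arguments is rigid, by Lemma~\ref{lem:terms}(b) and Theorem~\ref{thm:rigid}. So the program GC studied in~\cite{KP16} is rigid:
\begin{eqnarray*}
\mathtt{connected(x,x)} & \gets & \\
\mathtt{connected(x,y)} & \gets & \mathtt{edge(x,z)},\ \mathtt{connected(z,y)}
\end{eqnarray*}
Down is not rigid, as $\{\mathtt{s(x)}\}$ is a cut of its head.
\end{example}

\begin{example}
Twin is rigid. Its head admits no collapsing step, and a cut that omits $\mathtt{x}$ must contain both arguments. However, the monic substitution $(\mathtt{s(x)},\mathtt{cons(x,x)})$ does not reflect that head. A monic substitution never changes the truth of an equation between terms built from the arguments of an atom. So no Boolean combination of such equations expresses matching against the head of Twin.
\end{example}

\begin{example}
Collapses cannot be omitted from Definition~\ref{def:rigid}. The atom
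\[
\mathtt{q(cons(x,y),cons(y,x),cons(x,x))}
\]
is lean, as every cut other than $\{\mathtt{x},\mathtt{y}\}$ has at least three elements. Its collapse by $\mathtt{y}:=\mathtt{x}$ has the cut $\{\mathtt{cons(x,x)}\}$, so it is not rigid.
\end{example}

The search through collapses is also what makes rigidity hard to recognise.

\begin{theorem}\label{thm:conp}
Rigidity of an atom, or of a program, is in coNP. It is coNP-complete if $\Sigma$ has a binary symbol.
\end{theorem}

\begin{proof}
Represent an atom by the acyclic graph of its subterms. A collapsing step redirects the edges into one variable and merges equal subterms, so it does not enlarge the graph. By Lemma~\ref{lem:lean}(a), a sequence of steps together with a suitable cut is a polynomial certificate of non-rigidity.

For hardness we reduce from $3$-colourability. Let $f$ be binary, and write $[t_1,\ldots,t_j]$ for the list $f(t_1,\ldots f(t_j,c)\ldots)$. Take a loop-free graph with arbitrarily oriented edges $e_1,\ldots,e_N$, where $N\geq1$. For a vertex $v$, let $w_{v,i}$ be $c$ if $v$ is the source of $e_i$, let it be $f(c,c)$ if $v$ is the target of $e_i$, and let it be a new variable otherwise. With three further variables shared by all vertices, put
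\[
t_v=[y_1,y_2,y_3,w_{v,1},\ldots,w_{v,N}].
\]
Let the arguments of $H$ be the terms $t_v$ and those $w_{v,i}$ that are variables.

Suppose the graph is $3$-coloured. Replace each variable $w_{v,i}$ by $f(c,c)$ if the target of $e_i$ has the colour of $v$, and by $c$ otherwise. This yields a collapse of $H$ with three variables, in which the image of $t_v$ depends only on the colour of $v$. These images form a cut consisting of at most three non-variable terms. So $H$ is not rigid.

Conversely, suppose $H$ is not rigid. By Theorem~\ref{thm:rigid}, $A\theta=H\beta$ for some full $\theta$ and some $A$ with $H\not\leq A$. Take $\Theta$ and $U$ as in Lemma~\ref{lem:full}. All the $t_v\beta$ and $w_{v,i}\beta$ lie in $U$, so by Lemma~\ref{lem:terms}(b) some $y_j\beta$ does not. The immediate subterms of an element of $U\setminus\Theta$ lie in $U$. Hence, for each $v$, one of the three suffixes of $t_v$ beginning at $y_1$, $y_2$ or $y_3$, say $s_v$, satisfies $s_v\beta\in\Theta$.

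By Lemma~\ref{lem:full}(d) with $Z=\{y_1\beta,y_2\beta,y_3\beta\}$, the terms $s_v\beta$ take at most three values. If $s_u\beta=s_v\beta$, these two lists have the same last $N$ entries, so $u$ and $v$ are not adjacent. Thus $v\mapsto s_v\beta$ is a $3$-colouring. \qed
\end{proof}

\section{Deciding properties of coinductive trees for rigid programs}\label{sec:dec}

Fix a program $P$. Call a set of atoms \emph{finitely based} if it consists of all instances of finitely many atoms. Its minimal elements, taken up to renaming, form its \emph{basis}. Inclusion between finitely based sets is decidable by matching. For a set $X$ of atoms closed under renaming, put
\begin{align*}
\Diamond X&=\{A\mid\mbox{some child of $A$ lies in $X$}\},\\
\Box X&=\{A\mid\mbox{some clause matches $A$, and all children by that clause lie in $X$}\}.
\end{align*}

\begin{lemma}\label{lem:pre}
For any program, if $X$ is finitely based, then so are $\Diamond X$ and $\Box X$. Their bases are computable from that of $X$.
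\end{lemma}

\begin{proof}
Choose a clause $H\gets B_1,\ldots,B_j$, a set $I$ of body positions, and an element $G_i$ of the basis of $X$ for each $i\in I$, all renamed apart. Let $E$ be the set of atoms that match the clause and whose $i$-th child is an instance of $G_i$ for each $i\in I$. Both $\Diamond X$ and $\Box X$ are finite unions of such sets, with $I$ a singleton in the first case and $I=\{1,\ldots,j\}$ in the second.

Regard the existential variables of the clause as new constants. An atom over $\Sigma$ then lies in $E$ exactly when it equals $H\rho$ for some unifier $\rho$ of the equations $B_i=G_i$ for $i\in I$. If there is no unifier, $E$ is empty. Otherwise let $\mu$ be a most general one. If $H\mu$ contains a new constant, $E$ is again empty. If it does not, $E$ is the set of instances of $H\mu$. \qed
\end{proof}

\begin{lemma}\label{lem:chain}
There is no infinite strictly descending chain of finitely based sets whose bases consist of lean atoms.
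\end{lemma}

\begin{proof}
Let $X'\subsetneq X$ be two such sets, with bases $\mathcal{B}'$ and $\mathcal{B}$. Then $\mathcal{B}\setminus\mathcal{B}'$ is non-empty. For each $G'\in\mathcal{B}'\setminus\mathcal{B}$ there is $G\in\mathcal{B}$ with $G<G'$. Minimality of $G'$ implies $G\notin\mathcal{B}'$, and leanness of $G'$ implies that $G$ has more variables than $G'$. So the multiset of numbers of variables of the basis elements decreases strictly in the multiset ordering on natural numbers, which is well founded~\cite{DM}. \qed
\end{proof}

\begin{theorem}\label{thm:dec}
From a rigid program, possibly with existential variables, one can compute a number $N$ and finite sets $\mathcal{I}$ and $\mathcal{C}$ of atoms such that, for every atom $A$:
\begin{enumerate}
\item[(a)] $T(A)$ is infinite if and only if its height is at least $N$, if and only if $A$ is an instance of a member of $\mathcal{I}$;
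\item[(b)] $T(A)$ contains a proof if and only if $A$ is an instance of a member of $\mathcal{C}$.
\end{enumerate}
In particular, the program is universally observable if and only if $\mathcal{I}$ is empty.
\end{theorem}

\begin{proof}
Let $X_0=Y_0$ be the set of all atoms, and put $X_{h+1}=\Diamond X_h$ and $Y_{h+1}=\Box Y_h$. Both sequences descend, as the operators are monotone. By Lemma~\ref{lem:pre}, their members are finitely based, with computable bases.

Whether $A$ lies in $X_h$ depends only on the shape of $T(A)$, and the same holds for $Y_h$. By Theorem~\ref{thm:rigid}, $T(A)$ and $T(A\theta)$ have the same shape whenever $\theta$ is full. By Lemma~\ref{lem:lean}(b), the minimal elements of each $X_h$ and each $Y_h$ are therefore lean. So, by Lemma~\ref{lem:chain}, the computation reaches $N$ and $M$ with $X_N=X_{N+1}$ and $Y_M=Y_{M+1}$. From there on the sequences are constant. Let $\mathcal{I}$ and $\mathcal{C}$ be the bases of $X_N$ and $Y_M$.

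The set $X_h$ consists of the atoms whose trees have height at least $h$. As the trees are finitely branching, (a) follows. An atom whose tree contains a proof lies in every $Y_h$, by induction on $h$. Conversely, the equation $Y_M=\Box Y_M$ lets one build a proof from the root downwards for any atom in $Y_M$. This gives (b). \qed
\end{proof}

\begin{corollary}\label{cor:prod}
No rigid program without existential variables is observationally productive.
\end{corollary}

\begin{proof}
Suppose there is an infinite SLD-derivation. Join each selected occurrence of an atom to the occurrences that replace it. This gives an infinite, finitely branching forest with finitely many roots. So it has a path of $N$ edges, with $N$ as in Theorem~\ref{thm:dec}.

Apply to the atoms on that path the unifiers computed up to the creation of its last node. Each consecutive pair becomes the head and a body atom of an instance of a clause. Without existential variables, such an instance is determined by its head, so we obtain a path of length $N$ in a coinductive tree. That tree is infinite, so the program is not universally observable. \qed
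\end{proof}

\begin{example}
For GC, the set $X_1=X_2$ has basis $\{\mathtt{connected(x,y)}\}$, and $Y_2=Y_3$ has basis $\{\mathtt{connected(x,x)}\}$. For Down, the basis of $X_h$ is $\{\mathtt{q}(\mathtt{s}^h(\mathtt{x}))\}$, and the chain never stops.
\end{example}

It matters in Theorem~\ref{thm:dec}(b) that proofs may be infinite. Given pairs $(u_i,v_i)$ of words in two unary symbols, the clauses $r\gets q(u_i(c),v_i(c))$, $q(x,y)\gets q(u_i(x),v_i(y))$ and $q(x,x)\gets\,$ form a rigid program. Asking whether $T(r)$ contains a \emph{finite} proof is then Post's correspondence problem.

\section{Counting with an arbitrary non-rigid head}\label{sec:count}

Fix a non-rigid atom $H=q(\bar t\,)$, with variables $\bar x$. An \emph{$H$-program} is a program without existential variables in which every head has the form $\ell(\bar w)$ or $\ell(\bar t,\bar w)$. Here $\ell$ is any predicate symbol, and $\bar w$ is a list of distinct variables disjoint from $\bar x$. A substitution that reflects $H$ reflects all these heads, so every $H$-program is strict at it, by Lemma~\ref{lem:reflect}.

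We first extract a predecessor operation from a failure of strictness. By Theorem~\ref{thm:rigid}, there are an atom $A=q(\bar\alpha)$, with variables among new variables $\bar y=y_1,\ldots,y_m$, and a full substitution $\theta$ for $\bar y$, such that $H\leq A\theta$ and $H\not\leq A$. So $A$ and $H$ unify. Let $\mu$ be an idempotent most general unifier involving only the variables $\bar x$ and $\bar y$. Thus $\rho=\mu\rho$ for every unifier $\rho$.

Put $\nu=\bar y\mu$. As $\theta$ extends to a unifier, it factors through $\nu$, so $\nu$ is full. By Lemma~\ref{lem:full}(c), choose distinct variables $\bar z=z_1,\ldots,z_m$ with $z_i$ occurring in $\nu_i$. They are among $\bar x$ and $\bar y$, and $\mu$ fixes them.

Define two operations on $m$-tuples of terms.
\begin{itemize}
\item $S(\bar a)=\nu\eta$, where $\eta$ sends $z_i$ to $a_i$ and every other variable to $c$.
\item $D(\bar b)=\bar z\rho$ if there is a unifier $\rho$ of $A$ and $H$ with $\bar y\rho=\bar b$. Otherwise $D(\bar b)$ is undefined.
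\end{itemize}
The second definition is unambiguous, since $\bar x\rho$ is determined by matching $H$ against $A[\bar y:=\bar b]$. For the same reason, the clauses
\begin{equation}\label{eq:dec}
\ell(\bar y,\bar w)\gets\ell'(\bar\alpha,\bar y,\bar w)
\qquad\qquad
\ell'(\bar t,\bar y,\bar w)\gets\ell''(\bar z,\bar w)
\end{equation}
lead from $\ell(\bar b,\bar d)$ to $\ell''(D(\bar b),\bar d)$ if $D(\bar b)$ is defined, and stop at $\ell'$ otherwise. They are permitted in an $H$-program. The operation $S$ is given by a tuple of terms, so it may be used in any body.

\begin{lemma}\label{lem:count}
$D(S(\bar a))=\bar a$ for all $\bar a$. Whenever $D(\bar b)$ is defined, it has fewer symbols in total than $\bar b$.
\end{lemma}

\begin{proof}
The unifier $\rho=\mu\eta$ satisfies $\bar y\rho=S(\bar a)$ and $\bar z\rho=\bar z\eta=\bar a$. This proves the first claim.

Some $\nu_i$ is not a variable. Otherwise the full substitution $\nu$ would be an injection, so $H\mu=A\mu$ would be a renaming of $A$, contradicting $H\not\leq A$. Now let $\rho$ be a unifier with $\bar y\rho=\bar b$. Then $b_i=y_i\mu\rho=\nu_i\rho$. So $z_i\rho$ is a subterm of $b_i$ for every $i$, and a proper subterm for at least one $i$. \qed
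\end{proof}

Let $\val(\bar b)$ be the number of times that $D$ can be applied successively to $\bar b$. By Lemma~\ref{lem:count}, this is finite for \emph{every} tuple $\bar b$. The operation $S$ increases the value by one. The operation $D$ is defined exactly on tuples of positive value, and decreases the value by one. The tuple $\bar c=(c,\ldots,c)$ has value $0$, as no $m$-tuple is smaller.

\begin{proposition}\label{prop:hard}
Let $H$ be any non-rigid atom.
\begin{enumerate}
\item[(a)] Some $H$-program is observationally productive and has finite coinductive trees of unbounded height.
\item[(b)] Universal observability is undecidable for $H$-programs.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the clauses~(\ref{eq:dec}) with $\ell''=\ell$ and $\bar w$ empty. All trees are finite, and the tree for $\ell(S^h(\bar c))$ has height at least $2h$. By the lifting lemma~\cite{Llo}, the goal $\ell(\bar y)$ has arbitrarily long SLD-derivations. Its SLD-tree does not branch, so it has an infinite derivation.

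(b) Consider nondeterministic machines with finite control and four counters, whose transitions are of two kinds. A \emph{move} transfers one unit from a counter, which must be positive, to another counter. A \emph{reset} sets a counter to zero.

Translate such a machine into an $H$-program with one predicate of arity $4m$ for each control state. A move becomes a pair of clauses as in~(\ref{eq:dec}), with its own predicate $\ell'$, that applies $D$ to one block of arguments and $S$ to another. A reset becomes a clause whose body has $\bar c$ in the appropriate block. The paths from a state atom correspond to the runs from the configuration obtained by applying $\val$ to its blocks, and every configuration arises in that way. Any child of an auxiliary atom is a state atom. So the program is universally observable if and only if the machine has no infinite run from any configuration.

That property is undecidable. We recall the budget argument used for reset nets and lossy counter machines~\cite{DJS,Mayr}. Let $\mathcal{M}$ be a deterministic Minsky machine with counters $r_1$ and $r_2$. It is undecidable whether $\mathcal{M}$ halts when started with both counters zero~\cite{Min}. Add counters $\mathit{fuel}$ and $\mathit{time}$, and simulate $\mathcal{M}$ as follows.
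\begin{itemize}
\item Each instruction is preceded by a move from $\mathit{fuel}$ to $\mathit{time}$.
\item An increment of $r_i$ is a move from $\mathit{fuel}$ to $r_i$.
\item A test-and-decrement of $r_i$ is a choice. Either move from $r_i$ to $\mathit{fuel}$ and take the non-zero branch, or reset $r_i$ and take the zero branch.
\item In the halting state, one may repeatedly move from $r_1$, $r_2$ or $\mathit{time}$ to $\mathit{fuel}$. One may then \emph{restart}, by resetting $r_1$, $r_2$ and $\mathit{time}$ and returning to the initial state.
\end{itemize}

If $\mathcal{M}$ halts in $n$ steps, the initial configuration with $2n$ units of fuel and all other counters zero returns to itself. So there is an infinite run.

Conversely, take an infinite run. The sum of the counters never increases, so it is eventually constant. From then on, only empty counters are reset. The run restarts infinitely often, because $\mathit{time}$ grows during simulation, $\mathit{fuel}$ grows in the halting state, and both are bounded by the sum. Between two sufficiently late restarts, it therefore performs a correct halting computation of $\mathcal{M}$ from empty counters. \qed
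\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a finite signature with a constant, and let $W$ be any set of substitutions over $\Sigma$. The following are equivalent.
\begin{enumerate}
\item Every $W$-strict program is strict at every full substitution.
\item Every $W$-strict program is rigid.
\item Universal observability is decidable for $W$-strict programs.
\item For each $W$-strict program, the heights of its finite coinductive trees are bounded.
\item No $W$-strict program without existential variables is observationally productive.
\end{enumerate}
If they fail, universal observability is undecidable already for $W$-strict programs without existential variables.
\end{theorem}

\begin{proof}
Statements 1 and 2 are equivalent by Theorem~\ref{thm:rigid}. They imply 3 and 4 by Theorem~\ref{thm:dec}, and 5 by Corollary~\ref{cor:prod}. If 2 fails, Lemma~\ref{lem:reflect} gives a non-rigid atom $H$ reflected by every member of $W$. All $H$-programs are then $W$-strict. So Proposition~\ref{prop:hard} refutes 3, 4 and 5, and proves the last sentence. \qed
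\end{proof}

Taking $W$ to be the set of full substitutions, we see that the rigid programs form the largest class defined by strictness for which universal observability is decidable.

\section{Classifying the problems for a single tree}\label{sec:single}

Proposition~\ref{prop:hard} relies on quantification over all roots. When the root is given, one more kind of decidable class appears.

An atom or term is \emph{linear} if no variable occurs in it twice. For a unary symbol $s$, call a program \emph{$s$-linear} if all its heads are linear and of the form $q(s^{n_1}(x_1),\ldots,s^{n_k}(x_k))$. Bodies are again arbitrary.

\begin{theorem}\label{thm:single}
Let $\Sigma$ be a finite signature with a constant, and let $W$ be any set of substitutions over $\Sigma$. Given a $W$-strict program and an atom $A$, consider the problems of whether $T(A)$ is finite and whether $T(A)$ contains a possibly infinite proof. Both are decidable if
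\begin{enumerate}
\item[(i)] every $W$-strict program is rigid, or
\item[(ii)] for some unary symbol $s$, every $W$-strict program is $s$-linear.
\end{enumerate}
Otherwise both are undecidable, even without existential variables.
\end{theorem}

Say that $W$ reflects an atom if each of its members does. We first describe those atoms when $W$ has a member that is not monic. Call a linear term \emph{admissible} if none of its non-variable subterms has an instance that is a component of a member of $W$. Subterms of admissible terms are admissible.

\begin{lemma}\label{lem:linear}
Suppose some member of $W$ is not monic. Then $W$ reflects $H$ if and only if $H$ is linear and its arguments are admissible.
\end{lemma}

\begin{proof}
Let $a\theta=a'\theta$ with $a\neq a'$ and $\theta\in W$. If $H$ repeats a variable, replace one occurrence of that variable by $a'$, and all other occurrences of variables by $a$. The resulting atom shows that $\theta$ does not reflect $H$.

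So let $H$ be linear. Suppose that, for some $\theta\in W$, a component $x_i\theta$ is an instance of a non-variable subterm $u$ of $H$. Replace an occurrence of $u$ in $H$ by $x_i$, and the remaining variables by $c$. The result $A$ satisfies $H\leq A\theta$ by linearity, but $H\not\leq A$.

Conversely, let $u$ be admissible and let $\theta\in W$. We show by induction on $u$ that if $a\theta$ is an instance of $u$, then so is $a$. This is clear if $u$ is a variable. If $u=f(u_1,\ldots,u_j)$, then $a$ is not a variable, by admissibility. So $a=f(a_1,\ldots,a_j)$, and each $a_i$ is an instance of $u_i$ by induction. The matchers combine by linearity. They combine in the same way across the arguments of $H$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:single}]
Case (i) is Theorem~\ref{thm:dec}.

For case (ii), we use the finite reachability tree of a well-structured transition system~\cite{FS}. Write $B\preceq B'$ if the two atoms have the same predicate and each argument of $B'$ begins with at least as many symbols $s$ as the corresponding argument of $B$. Every clause matching $B$ then matches $B'$. Their corresponding children are again related by $\preceq$: an argument of a body atom is either $s^j(x)$ for a head variable $x$, or yields a fixed number of initial symbols $s$.

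Explore $T(A)$, stopping at each and-node $B'$ that has a proper ancestor $B\preceq B'$. By the lemmas of Dickson and K\"onig, the explored tree is finite. If there is a stopped node, the path from $B$ to $B'$ can be repeated for ever, so $T(A)$ is infinite. Otherwise the explored tree is all of $T(A)$.

A proof in $T(A)$ restricts to a proof in the explored tree in which stopped nodes count as proved. Conversely, given a proof of the latter kind, let $X$ be the upward closure under $\preceq$ of its unstopped and-nodes. Then $X$ contains its stopped nodes too. So $A\in X\subseteq\Box X$, and $T(A)$ contains a proof. Thus both problems are decidable.

Now suppose that neither (i) nor (ii) holds. We shall give ground numerals $\underline n$, with successor expressible in bodies, and with a zero test and a predecessor that use only heads reflected by $W$. The predecessor will be blocked at $\underline0$. A deterministic Minsky machine then translates into a $W$-strict program with no existential variables and exactly one atom in each body. In such a program, a proof is just an infinite path. So the tree of the initial configuration is infinite if and only if it contains a proof, if and only if the machine does not halt.

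Suppose first that every member of $W$ is monic. As (i) fails, $W$ reflects a non-rigid atom. In the notation of Section~\ref{sec:count}, take $\underline n=S^n(\bar c)$, with predecessor~(\ref{eq:dec}). These numerals are distinct, as $\val(\underline n)=n$. The head $\ell(\bar c,\bar w)$ tests for zero, and $W$ reflects it by Lemma~\ref{lem:terms}(b).

Suppose next that some member of $W$ is not monic, so that Lemma~\ref{lem:linear} applies. An atom whose arguments are variables or ground terms is rigid. As (i) fails, there is therefore an admissible non-variable term $u$ containing a variable $x$. Let $f$ be its outermost symbol.

If some admissible non-variable term $u'$ has a different outermost symbol, let $\underline0$ be a ground instance of $u'$. Let $\underline{n+1}$ be $u$ with $\underline n$ in place of $x$ and $c$ in place of the other variables. The pattern $u'$ tests for zero, and the pattern $u$ gives the predecessor.

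Otherwise $f$ is the only function symbol occurring in admissible terms. It is not unary, because (ii) fails, so its arity is at least two. An innermost non-variable subterm of $u$ consists of $f$ applied to distinct variables. Hence no component of a member of $W$ begins with $f$, and every linear term built from $f$ is admissible.

We display only the first two arguments of $f$, filling the others with $c$ in numerals and with new variables in patterns. Put
\[
\underline0=f(c,f(c,c)),\qquad \underline{n+1}=f(\underline n,c).
\]
Among the numerals, the pattern $f(x,f(y,z))$ matches only $\underline0$. The pattern $f(f(x,y),z)$ matches exactly those of the form $\underline{n+1}$, and its subterm $f(x,y)$ then becomes $\underline n$. \qed
\end{proof}

\begin{example}
Case (ii) does occur without (i). Let $W$ consist of the substitutions none of whose components begins with $\mathtt{s}$. By Lemmas~\ref{lem:reflect} and~\ref{lem:linear}, the $W$-strict programs are exactly the $\mathtt{s}$-linear ones, which include Down. For this class, finiteness of a given tree is decidable, while finiteness of all trees is undecidable by Theorem~\ref{thm:main}.
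\end{example}

\section{Conclusions}\label{sec:concl}

In~\cite{KP16}, strictness at injections is imposed so that existential variables can be modelled, and every program satisfies it. We have treated the set of strict substitutions as a parameter instead. Over a finite signature with a constant, we have determined for every value of that parameter whether three problems are decidable: universal observability, finiteness of one coinductive tree, and existence of a possibly infinite proof in one tree.

For the first problem, the threshold is given by the full maps of the Lawvere theory. Laxness at other maps leaves room for equality tests, and for heads such as that of Twin, but finite trees still have bounded height. A head that fails to be reflected by even one full map yields counters.

We have not determined the complexity of the procedure in Theorem~\ref{thm:dec}. Also, fullness makes sense in any Lawvere theory, whereas our proofs use freeness. We leave open whether it marks the same threshold for logic programming modulo equations.

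\end{document}
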